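# A SHORT PROOF OF THE SPARSE-TO-DENSE THEORY FOR LOCAL LINEAR MEAN AND COVARIANCE SMOOTHERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang (2016) established asymptotic normality, $L^2$ rates and almost sure uniform rates for local linear mean and covariance estimators, with general weights and arbitrary numbers of measurements per subject. We derive their six theorems from four short lemmas, treating the mean and the covariance together. The setting is theirs: i.i.d. times with a density bounded below, a compactly supported Lipschitz kernel, bounded second derivatives, and their moment, weight and bandwidth conditions. As in their work, the mean is known in the normality and $L^2$ results for the covariance. One elementary exponential inequality bounds both the design matrix from below and the noise from above, so the proof needs no truncation, Bernstein inequality, uniform law for the design matrix or delta method. The normality results use two conditions that the original leaves implicit: a nondegenerate asymptotic variance, and twice differentiability of the covariance at the target point. Examples show that neither can be omitted.

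*Key words and phrases.* Functional data, local linear smoothing, asymptotic normality, $L^2$ convergence, uniform convergence, exponential inequality.

## 1. Introduction

Many procedures in functional data analysis start from estimates of the mean and covariance functions. Their accuracy depends on the number $n$ of subjects and on the number $N_i$ of measurements taken on subject $i$. For local linear smoothers, Yao, Müller and Wang (2005) studied sparse designs with equal weight per observation. Li and Hsing (2010) allowed arbitrary $N_i$ and obtained uniform rates with equal weight per subject. Zhang and Wang (2016), henceforth ZW, covered general weights and three modes of convergence. Their main result consists of Theorems 3.1, 3.2, 4.1, 4.2, 5.1 and 5.2 of that paper.

Later work has changed either the assumptions or the estimator. Guo, Li, Qiao and Wang (2023) proved concentration inequalities for sub-Gaussian data with comparable $N_i$. Berger and Holzmann (2024) considered synchronous designs, and Gupta and Sriperumbudur (2026) analyzed spectral regularization with general weights. For the six theorems in their original generality, we know of no simpler argument than that of ZW.

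That argument solves the normal equations by determinants, separately in one and two dimensions. Normality comes from an auxiliary estimator, a joint central limit theorem and the delta method. The $L^2$ rates use uniform laws for the entries of the design matrix. The uniform rates use positive and negative parts, truncation and Bernstein's inequality. Three lemmas and the proof of the last theorem are deferred to a supplement.

We shorten the proof through three observations.

1. All the moment bounds come from counting the distinct indices in a list of measurements. This count does not distinguish between the mean and the covariance.
2. The design matrix is a sum of positive semidefinite terms, and the global rates need only a lower bound on it. It is enough that no small cell of the domain receives too little weight.
3. For all real $u$ and $\alpha\ge1$,
$$\exp(u-u_+^\alpha)\le 1+u+u^2. \tag{1.1}$$
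For nonpositive variables, this gives the required bound on the cells. For heavy-tailed variables, it gives a Gaussian-type bound with one remainder. ZW's bandwidth condition for uniform convergence is the condition under which the strong law makes that remainder negligible.

The ingredients have precedents. The matrix form of local linear regression is standard [Ruppert and Wand (1994)], as is control of its smallest eigenvalue through cell counts or Riemann sums [Stone (1982), Tsybakov (2009)]. Inequality (1.1) is a variant of devices of Bercu and Touati (2008), Delyon (2009), Catoni (2012) and, most closely, Fan, Grama and Liu (2017). For nonpositive variables it yields the inequality of Maurer (2003), up to a constant. We retain the grid and Borel–Cantelli step of Li and Hsing (2010) and ZW, as well as ZW's explanation of the variance on the diagonal. The contribution is the way these tools are combined. No result of ZW is used.

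Section 2 sets up a common notation for the two estimators. Sections 3–5 state the results, and Section 6 concludes. Appendix A lists the assumptions and matches them with those of ZW. Appendices B–D contain the proofs, and Appendix E gives the two examples.

## 2. Methodology

The observations are
$$Y_{ij}=\mu(T_{ij})+\delta_{ij},\qquad \delta_{ij}=U_i(T_{ij})+e_{ij},\qquad i\le n,\ j\le N_i.$$
The $U_i$ are copies of a centered measurable process $U$ on $[0,1]$ with covariance $\gamma$. The times $T_{ij}$ have density $f$. The errors $e_{ij}$ are copies of $e$, which has mean zero and variance $\sigma^2$. The infinite families $\{U_i\}$, $\{T_{ij}\}$ and $\{e_{ij}\}$ are each i.i.d. and are mutually independent. The $N_i$, the weights and the bandwidths are deterministic and may change with $n$.

We index the two problems by their dimension $d$.

| | target $\theta$ | weight $a_i$ | bandwidth $h$ | index $J$ | response $W_{iJ}$ | estimator $\hat\theta$ |
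|---|---|---|---|---|---|---|
| $d=1$ | $\mu$ | $w_i$ | $h_\mu$ | $j$ | $Y_{ij}$ | $\hat\mu$ |
| $d=2$ | $\gamma$ | $v_i$ | $h_\gamma$ | $(j,l)$, $j\ne l$ | $\delta_{ij}\delta_{il}$ | $\hat\gamma_0$ |

Write $(N)_m=N(N-1)\cdots(N-m+1)$, so that subject $i$ has $(N_i)_d$ indices $J$. We take $N_i\ge d$, $a_i\ge0$ and $\sum_i a_i(N_i)_d=1$. The vector $T_{iJ}=(T_{ij})_{j\in J}$ has density $f_d(x)=\prod_k f(x_k)$. In both problems,
$$\varepsilon_{iJ}=W_{iJ}-\theta(T_{iJ})$$
has mean zero given the times.

Let $K$ be a kernel, and put $K_d(u)=\prod_kK(u_k)$, $z(u)=(1,u^\top)^\top$ and $u_{iJ}=(T_{iJ}-x)/h$. The estimator $\hat\theta(x)$ is the first coordinate of the vector $\beta$ that minimizes
$$\sum_i a_i\sum_J K_d(u_{iJ})\{W_{iJ}-\beta^\top z(u_{iJ})\}^2. \tag{2.1}$$
It is defined arbitrarily when the minimizer is not unique.

Thus $\hat\gamma_0$ is the covariance estimator with known mean, which is the one in ZW's Theorems 3.2 and 4.2. The estimator $\hat\gamma$ of their Theorem 5.2 uses instead the responses $\{Y_{ij}-\hat\mu(T_{ij})\}\{Y_{il}-\hat\mu(T_{il})\}$.

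The rates are expressed through
$$\Lambda_q=\sum_i a_i^q\sum_{m=d}^{qd}(N_i)_m\,h^{m-qd},\qquad \rho^2=\Lambda_2. \tag{2.2}$$
For $d=1$ and $d=2$, respectively, $\rho^2$ equals
$$\rho_\mu^2=\sum_i w_i^2\left\{\frac{N_i}{h_\mu}+(N_i)_2\right\},\qquad
\rho_\gamma^2=\sum_i v_i^2\left\{\frac{(N_i)_2}{h_\gamma^2}+\frac{(N_i)_3}{h_\gamma}+(N_i)_4\right\}.$$

## 3. Asymptotic normality

Let $\sigma_K^2=\int u^2K(u)\,du$ and $\|K\|^2=\int K^2$. For $d=1$ and $x=t$, define
$$\Gamma=\sum_i w_i^2\left[\frac{N_i\|K\|^2\{\gamma(t,t)+\sigma^2\}}{hf(t)}+(N_i)_2\,\gamma(t,t)\right].$$

For $d=2$ and $x=(s,t)$, let $A_{jl}=\{U(s)+e_j\}\{U(t)+e_l\}$, where the $e_j$ are independent copies of $e$. Put
$$V_1=\operatorname{Var}(A_{12}),\qquad V_2(s,t)=\operatorname{Cov}(A_{12},A_{13}),\qquad V_3=\operatorname{Cov}(A_{12},A_{34}),$$
and define
$$\begin{aligned}
\Gamma={}&\{1+I(s=t)\}\sum_i v_i^2\left[\frac{(N_i)_2\|K\|^4V_1}{h^2f(s)f(t)}
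+\frac{(N_i)_3\|K\|^2}{h}\left\{\frac{V_2(s,t)}{f(s)}+\frac{V_2(t,s)}{f(t)}\right\}\right]\\
&+\sum_i v_i^2(N_i)_4V_3 .
\end{aligned}$$
These are ZW's $\Gamma_\mu$ and $\Gamma_\gamma$. We write $\theta''$ for the Hessian of $\theta$.

**THEOREM 3.1.** *Assume (A), (B) and (Ca) of Appendix A, and fix $x\in(0,1)^d$. If $d=2$, suppose that $\gamma$ is twice differentiable at $x$. Then*
$$\hat\theta(x)-\theta(x)=\tfrac12h^2\sigma_K^2\operatorname{tr}\theta''(x)+G_n+o_p(h^2)+o_p(\rho), \tag{3.1}$$
*where $EG_n=0$ and $\operatorname{Var}(G_n)=\Gamma+o(\rho^2)$. If also $\liminf\Gamma/\rho^2>0$, then*
$$\Gamma^{-1/2}\left[\hat\theta(x)-\theta(x)-\tfrac12h^2\sigma_K^2\operatorname{tr}\theta''(x)+o_p(h^2)\right]\xrightarrow{d}\mathcal N(0,1). \tag{3.2}$$

**REMARK 1.** (i) For $d=1,2$, (3.2) is the conclusion of ZW's Theorems 3.1 and 3.2. Their restrictions involving $h^6$, and their assumption that certain ratios converge, are not needed.

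(ii) ZW do not list twice differentiability at $x$ or $\liminf\Gamma/\rho^2>0$. Their proof uses both, when it expands $\gamma$ to second order and when it divides by the limiting variance. Appendix E shows that the printed statements can fail without either one.

(iii) The variance condition holds for $d=1$ whenever $\gamma(t,t)>0$. It holds for $d=2$ whenever $V_3=\operatorname{Var}\{U(s)U(t)\}>0$, since $V_2(s,t)=V_3+\sigma^2\gamma(t,t)$ and $V_1=V_3+\sigma^2\{\gamma(s,s)+\gamma(t,t)\}+\sigma^4$.

## 4. $L^2$ convergence

Let $\|\cdot\|_2$ be the norm of $L^2([0,1]^d)$, which for $d=2$ is the Hilbert–Schmidt norm.

**THEOREM 4.1.** *Under (A), (B) and (Cb),*
$$\|\hat\theta-\theta\|_2=O_p(h^2+\rho).$$

**REMARK 2.** For $d=1,2$, this gives ZW's Theorems 4.1 and 4.2. Their conditions (C2b) and (D2b), which support the uniform laws for the design matrix, are not needed.

## 5. Uniform convergence

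The first result concerns the mean, and the covariance with known mean.

**THEOREM 5.1.** *Under (A), (B) and (Cc),*
$$\sup_{x\in[0,1]^d}|\hat\theta(x)-\theta(x)|=O\big(h^2+\rho\sqrt{\log n}\big)\qquad a.s.$$

The second accounts for estimation of the mean.

**THEOREM 5.2.** *Assume (A) and (B), and assume (Cc) for both $d=1$ and $d=2$. Then*
$$\sup_{s,t\in[0,1]}|\hat\gamma(s,t)-\gamma(s,t)|=O\big(h_\mu^2+h_\gamma^2+(\rho_\mu+\rho_\gamma)\sqrt{\log n}\big)\qquad a.s.$$

**REMARK 3.** Theorem 5.1 with $d=1$ and Theorem 5.2 are ZW's theorems with the same numbers. Equal weight per observation corresponds to $a_i=1/\sum_k(N_k)_d$, and equal weight per subject to $a_i=1/\{n(N_i)_d\}$. The rates for these schemes follow by substitution in (2.2).

## 6. Conclusion

The theory rests on one least squares identity, one moment count and inequality (1.1). The identity and the count reduce normality to a single scalar Lyapunov theorem. Inequality (1.1), applied to nonpositive variables, keeps the design matrix invertible and gives the $L^2$ rates. Applied to the noise, it gives the uniform rates. The only steps specific to the covariance are a comparison of rate constants, the doubling of variance terms on the diagonal, and the substitution of $\hat\mu$ for $\mu$.

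## APPENDIX A: ASSUMPTIONS

### A.1. Kernel, design and smoothness

**(A)** $K$ is a symmetric probability density that vanishes outside $[-1,1]$ and is Lipschitz on $[-1,1]$. Jumps at $\pm1$ are allowed.

**(B)** $f$ is continuous and strictly positive on $[0,1]$. The derivative $\mu''$ and the second-order partial derivatives of $\gamma$ exist and are bounded.

These follow from ZW's (A1)–(A2) and (B1)–(B4).

### A.2. Moments, weights and bandwidths

In each of the following, $h\to0$.

**(Ca)** $\rho\to0$, $\Lambda_3=o(\rho^3)$, and $\sup_tE|U(t)|^{3d}+E|e|^{3d}<\infty$.

**(Cb)** $\sup_tE|U(t)|^{2d}+E|e|^{2d}<\infty$, $Q\to0$ and $Q\log(1/Q)/h^d\to0$, where
$$Q=\sum_iN_iw_i^2\quad(d=1),\qquad Q=\max_i(N_i)_2\sum_i(N_i)_2v_i^2\quad(d=2).$$

**(Cc)** $\rho^2\log n\to0$ and $\max_ia_i(N_i)_d=O(1/n)$. For some $\alpha>2$, $E\sup_t|U(t)|^{d\alpha}+E|e|^{d\alpha}<\infty$ and
$$nh^{2d}\rho^2(\log n/n)^{2/\alpha-1}\to\infty .$$

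For $d=1$, (Ca) and (Cc) are ZW's (C1a)–(C3a) and (C1c)–(C3c), and (Cb) is part of (C1b) together with (C3b). For $d=2$, the same holds with their D-conditions.

We read (C1b) and (D1b) as requiring $Q\to0$. The only other limit point that they permit is $Q=1$, where the logarithm vanishes. That case includes putting all the weight on one subject with $d$ measurements, for which (2.1) has no unique minimizer.

## APPENDIX B: ASYMPTOTIC NORMALITY

Throughout the proofs $h\le1/2$. The positive constants $c$ and $C$ may change from line to line, but do not depend on $n$, $x$, $h$, the $N_i$ or the weights.

### B.1. Decomposition and moments

Put $D_{iJ}=\prod_{j\in J}(1+|\delta_{ij}|)$, so that $1\le D_{iJ}$ and $|\varepsilon_{iJ}|\le CD_{iJ}$. For a function $g$ on $\mathbb R^d$ and $Z\in\{1,\varepsilon,D\}$, define
$$L_i(g,Z;x)=\frac{a_i}{h^d}\sum_Jg\Big(\frac{T_{iJ}-x}{h}\Big)Z_{iJ},\qquad L=\sum_iL_i .$$
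The $L_i$ are independent, and they are centered when $Z=\varepsilon$.

Let
$$b_x(u)=h^{-2}\{\theta(x+hu)-\theta(x)-hu^\top\nabla\theta(x)\}$$
when $x+hu\in[0,1]^d$, and let $b_x(u)=0$ otherwise. By (B), $\nabla\theta$ is Lipschitz, so $|b_x|\le C$ on $[-1,1]^d$. Set
$$S=L(K_dzz^\top,1;x),\quad R=L(K_dz,\varepsilon;x),\quad B=L(K_dz\,b_x,1;x),\quad M=L(K_d,D;x).$$

Each response is an affine function of $u_{iJ}$, with intercept $\theta(x)$, plus $h^2b_x(u_{iJ})+\varepsilon_{iJ}$. Hence, when $S$ is invertible, the normal equations of (2.1) give
$$\hat\theta(x)-\theta(x)=\big[S^{-1}(R+h^2B)\big]_1, \tag{B.1}$$
where $[\cdot]_1$ denotes the first coordinate. In particular,
$$|\hat\theta(x)-\theta(x)|\le\frac{|R|+Ch^2M}{\lambda_{\min}(S)}. \tag{B.2}$$

**LEMMA 1.** *Assume (B). Let $q\in\{2,3\}$, and suppose that $\sup_tE|U(t)|^{qd}+E|e|^{qd}<\infty$. If $g$ is bounded and vanishes outside $[-2,2]^d$, then*
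$$\sum_iE|L_i(g,Z;x)|\le C\int|g|,\qquad \sum_iE|L_i(g,Z;x)|^q\le C\|g\|_\infty^q\Lambda_q .$$

PROOF. By Hölder's inequality, a product of at most $q$ of the $D_{iJ}$ has conditional expectation at most $C$ given the times. The first bound follows from $E|g(u_{iJ})|\le Ch^d\int|g|$ and $\sum_ia_i(N_i)_d=1$.

For the second, take absolute values and expand the $q$th power as a sum over lists $J_1,\dots,J_q$. Suppose that a list contains $m$ distinct indices, where $d\le m\le qd$. Its term vanishes unless each of $m$ independent times falls in a prescribed interval of length $4h$, which has probability at most $Ch^m$. There are at most $C(N_i)_m$ such lists. Multiplying by $(a_ih^{-d}\|g\|_\infty)^q$ and summing gives the bound. □

### B.2. The limit distribution

PROOF OF THEOREM 3.1. Let $g_n$ be uniformly bounded functions that vanish outside $[-1,1]^d$ and converge pointwise to $g$. Then $L(g_n,1;x)$ has variance $O(\rho^2)$ by Lemma 1, and its mean is $\int g_n(u)f_d(x+hu)\,du$. So it converges in probability to $f_d(x)\int g$.

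Taylor's theorem gives $b_x(u)\to\frac12u^\top\theta''(x)u$. By the symmetry of $K$,
$$S\xrightarrow{p}f_d(x)\operatorname{diag}(1,\sigma_K^2,\dots,\sigma_K^2),\qquad
[B]_1\xrightarrow{p}\tfrac12f_d(x)\sigma_K^2\operatorname{tr}\theta''(x).$$
Also $B=O_p(1)$ and $R=O_p(\rho)$ by Lemma 1. Thus (B.1) gives (3.1) with
$$G_n=L(K_d,\varepsilon;x)/f_d(x).$$

It remains to compute
$$\operatorname{Var}(G_n)=\sum_ia_i^2\sum_{J,J'}\frac{E\{K_d(u_{iJ})K_d(u_{iJ'})\varepsilon_{iJ}\varepsilon_{iJ'}\}}{h^{2d}f_d(x)^2}. \tag{B.3}$$
The process $U$ is continuous in $L^2$ by (B) and bounded in $L^{3d}$ by (Ca). By interpolation, it is continuous in $L^{2d}$. Therefore $E(\varepsilon_{iJ}\varepsilon_{iJ'}\mid\text{times})$ is a continuous function of the times.

Call $(J,J')$ *aligned* if every common index occupies the same position in $J$ and $J'$. For each $P\subset\{1,\dots,d\}$, there are $(N_i)_{2d-|P|}$ aligned pairs whose common indices occupy exactly the positions in $P$. Substitute $x_k+hu$ for each time in position $k$. The fraction in (B.3) becomes
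$$\{c_P+o(1)\}\prod_{k\in P}\frac{\|K\|^2}{hf(x_k)},$$
where $c_P$ is the conditional expectation with each time in position $k$ set to $x_k$. The $o(1)$ term does not depend on $i$. The constants are:

- for $d=1$: $c_\emptyset=\gamma(t,t)$ and $c_{\{1\}}=\gamma(t,t)+\sigma^2$;
- for $d=2$: $c_\emptyset=V_3$, $c_{\{1\}}=V_2(s,t)$, $c_{\{2\}}=V_2(t,s)$ and $c_{\{1,2\}}=V_1$.

Pairs that are not aligned occur only for $d=2$. They arise bijectively from the aligned pairs with $P\neq\emptyset$ by reversing $J'$. If $s\ne t$, they contribute zero once $2h<|s-t|$, because a common time cannot be within $h$ of both points. If $s=t$, reversal leaves the term unchanged, so the terms with $P\ne\emptyset$ are doubled. Hence $\operatorname{Var}(G_n)=\Gamma+o(\rho^2)$.

Finally, the third absolute moments of the independent summands of $G_n$ add up to at most $C\Lambda_3=o(\rho^3)$. If $\liminf\Gamma/\rho^2>0$, Lyapunov's theorem gives $\Gamma^{-1/2}G_n\xrightarrow{d}\mathcal N(0,1)$, and (3.2) follows. □

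## APPENDIX C: $L^2$ CONVERGENCE

### C.1. An exponential inequality

**LEMMA 2.** *Let $\xi_1,\dots,\xi_n$ be independent and square integrable, and let $\lambda,y>0$ and $\alpha\ge1$. With probability at least $1-e^{-y}$,*
$$\sum_i(\xi_i-E\xi_i)\le\lambda\sum_iE\xi_i^2+\frac1\lambda\Big\{y+\sum_i(\lambda\xi_i)_+^\alpha\Big\}.$$

PROOF. Inequality (1.1) holds for $u\le1$ because $e^u\le1+u+u^2$ there. It holds for $u>1$ because its left side is then at most one. Consequently,
$$E\exp\{\lambda\xi_i-(\lambda\xi_i)_+^\alpha\}\le1+\lambda E\xi_i+\lambda^2E\xi_i^2\le\exp(\lambda E\xi_i+\lambda^2E\xi_i^2).$$
Multiply over $i$ and apply Markov's inequality. □

### C.2. The design matrix

We record a simple oscillation bound. For $0<\eta\le1$, put
$$\omega_\eta(u)=\eta\,I(|u|_\infty\le1)+I(1-\eta\le|u|_\infty\le1+\eta).$$
Suppose that $g$ is Lipschitz on $[-1,1]^d$ and vanishes outside it. Then
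$$|g(u+v)-g(u)|\le C\omega_\eta(u)\quad\text{for }|v|_\infty\le\eta,\qquad \int\omega_\eta\le C\eta, \tag{C.1}$$
where $C$ depends only on the supremum and Lipschitz constant of $g$. Indeed, when the second indicator vanishes, $u$ and $u+v$ are both inside the cube or both outside it.

**LEMMA 3.** *Under (A), (B) and the moment condition in (Cb),*
$$P\Big\{\inf_{x\in[0,1]^d}\lambda_{\min}(S(x))<c\Big\}\le Ch^{-d}\exp(-c/\rho^2).$$
*For $d=1$, $\rho^2$ may be replaced by $Q/h$.*

PROOF. Fix $\eta\in(0,1)$, to be chosen below. Partition $[0,1]^d$ into congruent cubes $A$ with side between $\eta h/2$ and $\eta h$. Let
$$\nu(A)=\sum_ia_i\sum_JI(T_{iJ}\in A),\qquad m_f=\min f_d>0.$$

The ratio $\nu(A)/|A|$ has mean at least $m_f$. It has the form $L(g,1;x)$, with $x$ the center of $A$ and $0\le g\le(2/\eta)^d$. Put $\xi_i=-L_i(g,1;x)\le0$. Lemma 1 gives $\sum_iE\xi_i^2\le C_\eta\rho^2$. Apply Lemma 2 with $\lambda=m_f/(4C_\eta\rho^2)$ and $y=\lambda m_f/4$; the positive parts vanish. By a union bound, outside an event of probability at most $Ch^{-d}\exp(-c/\rho^2)$,
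$$\nu(A)\ge m_f|A|/2\qquad\text{for every }A .$$

Suppose that this holds. For a unit vector $\beta$, let $\phi=K_d\,(\beta^\top z)^2\ge0$. Then, by (C.1), for every $x$,
$$\beta^\top S(x)\beta\ge\frac{m_f}{2h^d}\sum_A|A|\inf_{t\in A}\phi\Big(\frac{t-x}h\Big)
\ge\frac{m_f}2\left\{\int_{x+hu\in[0,1]^d}\phi(u)\,du-C'\eta\right\},$$
where $C'$ depends only on $K$.

Since $h\le1/2$, the region of integration contains a reflection of $[0,1]^d$ in some of the coordinates. By symmetry of $K$, the integral is at least
$$\kappa=\lambda_{\min}\Big(\int_{[0,1]^d}K_dzz^\top\Big).$$
This is positive because a nonzero affine function vanishes only on a null set. Choosing $\eta\le\kappa/(2C')$ proves the first claim.

For $d=1$, the matrix $S$ is unchanged if each time $T_{ij}$ is regarded as a separate subject with one measurement and weight $w_i$. This replaces $\rho^2$ by $Q/h$. □

PROOF OF THEOREM 4.1. For $d=2$, we have $\rho^2\le3Q/h^2$, since $(N)_3$ and $(N)_4$ are at most $(N)_2^2$. So in both dimensions the probability in Lemma 3 is at most $Ch^{-d}\exp(-ch^d/Q)$.

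By (Cb), eventually $h^{-d}\le1/Q$ and $ch^d/Q\ge2\log(1/Q)$. The probability is then at most $CQ\to0$. Lemma 1 and Fubini's theorem give
$$E\|R\|_2^2\le C\rho^2,\qquad E\|M\|_2^2\le C(1+\rho^2).$$
The result follows from (B.2) and Markov's inequality. □

## APPENDIX D: UNIFORM CONVERGENCE

Put $r=\rho\sqrt{\log n}$. We use Doob's inequality for the reverse martingale of sample means: if $\zeta_j\ge0$ are i.i.d. and $p>1$, then
$$E\sup_{N\ge1}\Big(\frac1N\sum_{j\le N}\zeta_j\Big)^p\le\Big(\frac p{p-1}\Big)^pE\zeta_1^p . \tag{D.1}$$

**LEMMA 4.** *Assume (B) and (Cc). If $g$ is Lipschitz on $[-1,1]^d$ and vanishes outside it, then*
$$\sup_x|L(g,Z;x)|\le\sup_x|EL(g,Z;x)|+O(r)\qquad a.s.$$

PROOF. Let $\lambda=\sqrt{\log n}/\rho$, so that $\lambda\rho^2=(\log n)/\lambda=r$. Raising the last condition in (Cc) to the power $-\alpha/2$ turns it into
$$n\Big(\frac{\lambda}{nh^d}\Big)^\alpha=o(\log n). \tag{D.2}$$
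In particular $nh^d\rho\to\infty$, so $h\ge1/n$ and $r\ge1/n$ for large $n$.

The variables
$$F_i=1+\sup_t|U_i(t)|+\sup_{N\ge1}\frac1N\sum_{j\le N}|e_{ij}|$$
are i.i.d. and do not depend on $n$. By (D.1), $EF_1^{d\alpha}<\infty$. Since $N_i^d\le2(N_i)_d$, the weight condition in (Cc) gives
$$a_i\sum_JD_{iJ}\le a_i(N_iF_i)^d\le CF_i^d/n. \tag{D.3}$$

For each point $x'$ of the grid $\{0,n^{-2},2n^{-2},\dots,1\}^d$ and each sign, put
$$\xi_i=\pm L_i(g,Z;x')+C_0L_i(\omega_{1/n},D;x').$$
If $|x-x'|_\infty\le n^{-2}$, then $|x-x'|_\infty/h\le1/n$. So (C.1) gives $\pm L(g,Z;x)\le\sum_i\xi_i$ for a suitable constant $C_0$. By Lemma 1 and (D.3),
$$\sum_iE\xi_i\le\sup_x|EL(g,Z;x)|+\frac Cn,\qquad \sum_iE\xi_i^2\le C\rho^2,\qquad |\xi_i|\le\frac{CF_i^d}{nh^d}.$$

Apply Lemma 2 with $y=6\log n$ to each of the $O(n^4)$ choices of grid point and sign. By the Borel–Cantelli lemma, almost surely for all large $n$,
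$$\sup_x|L(g,Z;x)|\le\sup_x|EL(g,Z;x)|+Cr+\frac C\lambda\Big(\frac{\lambda}{nh^d}\Big)^\alpha\sum_{i\le n}F_i^{d\alpha}.$$
The sum is $O(n)$ a.s. by the strong law. By (D.2), the last term is $o\{(\log n)/\lambda\}=o(r)$. □

PROOF OF THEOREM 5.1. We have $h\ge1/n$ eventually and $\rho^2\log n\to0$, so the probabilities in Lemma 3 are summable. Also $ER=0$, $EM\le C$ and $r\to0$. Lemmas 3 and 4 therefore give, almost surely for large $n$,
$$\inf_x\lambda_{\min}(S)\ge c,\qquad \sup_x|R|=O(r),\qquad \sup_xM=O(1). \tag{D.4}$$
Insert these bounds in (B.2). □

PROOF OF THEOREM 5.2. Let $\Delta=\sup_t|\hat\mu(t)-\mu(t)|$. By Theorem 5.1, $\Delta=O(h_\mu^2+\rho_\mu\sqrt{\log n})$ a.s., so eventually $\Delta\le1$. Replacing $\mu$ by $\hat\mu$ then changes the response $\delta_{ij}\delta_{il}$ by at most
$$\Delta(|\delta_{ij}|+|\delta_{il}|+\Delta)\le\Delta D_{iJ}.$$
The estimator is linear in the responses, so $|\hat\gamma-\hat\gamma_0|\le C\Delta M/\lambda_{\min}(S)$. This is $O(\Delta)$ uniformly, by (D.4) with $d=2$. Theorem 5.1 for $\hat\gamma_0$ completes the proof. □

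## APPENDIX E: THE TWO IMPLICIT CONDITIONS

These examples are not used in the proofs. In both, $\mu=0$, the times are uniform, $e$ is standard normal, $N_i=N$ and the weights are equal. Each satisfies all the printed hypotheses of the corresponding theorem of ZW.

### E.1. Degenerate variance

Let $d=1$, $t=1/2$ and $h=n^{-2}$. Take $U(s)=\int_{1/2}^s\mathcal W(v)\,dv$, where $\mathcal W$ is Brownian motion. Then $\gamma$ is twice continuously differentiable and $\gamma(t,t)=0$.

For fixed $n$ and $N\to\infty$, the estimator $\hat\mu(t)$ converges in probability to
$$\frac1n\sum_i\int K(u)U_i(t+hu)\,du .$$
The linear part $\mathcal W(t)hu$ of $U(t+hu)$ integrates to zero. By Brownian scaling, the limit is centered normal with variance $ch^3/n=cnh^4$, where $c>0$.

Let $N$ grow so fast that $\hat\mu(t)$ is within $o_p(h^2)$ of this variable and $\Gamma=\|K\|^2/(nNh)=o(h^4)$. Then (3.2) would force $\hat\mu(t)=o_p(h^2)$, which is false.

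### E.2. Failure of twice differentiability

Let $d=2$, and take $U$ Gaussian with $\gamma(\frac12+u_1,\frac12+u_2)=1+\psi(u)$, where $\psi(0)=0$ and otherwise
$$\psi(u)=\frac{u_1^2u_2^2}{u_1^2+u_2^2}=\int_0^\infty u_1^2e^{-vu_1^2}\,u_2^2e^{-vu_2^2}\,dv .$$
The integral shows that $\gamma$ is a covariance function. The function $\psi$ is homogeneous of degree two and smooth away from the origin, and its gradient vanishes on both axes. Hence its second partial derivatives exist everywhere, are bounded, and vanish at the origin.

Take $x=(\frac12,\frac12)$, $N=n$ and $h=n^{-1/5}$. Then $V_3=2$, $\rho\asymp n^{-1/2}=o(h^2)$, and $b_x=\psi$ on $[-1,1]^2$ for large $n$. The first step of the proof of Theorem 3.1 gives
$$h^{-2}\{\hat\gamma_0(x)-\gamma(x)\}\xrightarrow{p}\int K_2\psi>0,$$
whereas (3.2) would give the limit zero.
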